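\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Concentration of the Spectral Norm]{Concentration Inequalities for the Spectral Norm of Sub-Exponential Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $n\times n$ real symmetric matrix $X$ whose entries on and above the diagonal are independent, centered, and have sub-Exponential norm at most $\sigma$. General inequalities for convex functions bound the standard deviation of $\|X\|$ by $C\sigma\log n$. We prove the bound $C\sigma\log(2+\sigma^2n/(\E\|X\|)^2)$, together with an inequality for both tails. No condition is placed on the pattern of variances or on the regularity of the distributions. In particular, the concentration is dimension-free whenever $\E\|X\|$ is of order $\sigma\sqrt n$. The bound is attained, up to constants, for every prescribed order of $\E\|X\|$ between $C\sigma\log n$ and $c\sigma\sqrt n$. We also treat tails of type $\exp(-t^\alpha)$, $0<\alpha\le2$, and entries with $4+\varepsilon$ bounded moments. The main tool is a tail bound for the diagonal of the resolvent that holds for every pattern of variances.
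\end{abstract}

\maketitle

\section{Introduction and Main Results}

Two basic questions about the spectral norm of a random matrix are how large it is and how much it fluctuates. Throughout this paper, $X$ is an $n\times n$ real symmetric matrix whose entries $X_{ij}$, $i\le j$, are independent and centered. Their distributions may differ, and any of them may vanish identically.

The first question is now well understood. For Gaussian entries, Bandeira and van Handel \cite{BvH} and Lata{\l}a, van Handel and Youssef \cite{LvHY} determined the order of $\E\|X\|$. Meller \cite{Meller}, extending an argument of Fang, recently did the same for entries with regularly growing moments. For sub-Exponential entries, put
$$\|\xi\|_{\psi_1}=\inf\{K>0:\E\exp(|\xi|/K)\le2\}$$
and suppose that $\|X_{ij}\|_{\psi_1}\le\sigma$ for all $i,j$. The main theorem of Dai, Su and Wang \cite{DSW}, which also allows the diagonal to have its own scale, then gives
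\begin{align}\label{DSW}
\PP\{\|X\|\ge C\sigma\sqrt n+t\}\le C\exp\Big(-c\min\Big(\frac{t^2}{\sigma^2},\frac t\sigma\Big)\Big).
\end{align}

Because of the constant in front of $\sigma\sqrt n$, this inequality does not answer the second question. For Gaussian entries, $\|X\|-\E\|X\|$ is at most of the order of a single entry. The same is true for bounded entries by Talagrand's inequality \cite{Tal}; see \cite{AKV,Meckes}. As pointed out in \cite{DSW}, no corresponding inequality is available for sub-Exponential entries. What does hold for general convex Lipschitz functions was determined by Huang and Tikhomirov \cite[Theorem 1.1]{HT}. If $m$ is a median of $\|X\|$, their result yields
\begin{align}\label{HT}
\PP\{|\|X\|-m|\ge t\}\le C\exp\Big(-c\min\Big(\frac{t^2}{\sigma^2\log^2n},\frac t\sigma\Big)\Big).
\end{align}
The logarithm cannot simply be deleted. A diagonal matrix whose entries equal $\pm\log n$ with probability $1/n$, and zero otherwise, has a norm that fluctuates at scale $\log n$.

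Finer estimates are known under structural assumptions. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK2} proved eigenvalue rigidity under nondegeneracy conditions on the variances. Brailovskaya and van Handel \cite{BrvH} obtained upper tails at the Tracy--Widom scale for a class of sub-Gaussian matrices, above a threshold that is accurate when the variances have constant row sums. For an arbitrary pattern of variances, the top eigenvector can be localized, and the norm can fluctuate as much as a single entry does.

In the diagonal example, the norm is far below the level $\sigma\sqrt n$ in \eqref{DSW}. We ask whether this is forced: \emph{can concentration fail only to the extent that \eqref{DSW} overestimates the norm?} Our main result says that the answer is yes.

\begin{mytheo}\label{main}
Suppose that $\|X_{ij}\|_{\psi_1}\le\sigma$ for all $i,j$, and let $M=\E\|X\|>0$. Then for every $t>0$,
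\begin{align}\label{maineq}
\PP\{|\|X\|-M|\ge t\}\le C\exp\bigg(-c\min\bigg(\frac{t^2}{\sigma^2\log^2\big(2+\frac{\sigma^2n}{(M+t)^2}\big)},\frac t\sigma\bigg)\bigg),
\end{align}
where $C,c>0$ are universal constants. In particular,
\begin{align}\label{var}
\Var\|X\|\le C\sigma^2\log^2\Big(2+\frac{\sigma^2n}{M^2}\Big).
\end{align}
\end{mytheo}

Thus, when $M$ is of order $\sigma\sqrt n$, the tail in \eqref{DSW} holds on both sides of the mean itself. One substantial row is enough for this. Indeed, if $\sum_j\E X_{ij}^2\ge\delta\sigma^2n$ for some $i$, then H\"older's inequality and $\E(\sum_jX_{ij}^2)^2\le C\sigma^4n^2$ give $M\ge c\delta^{3/2}\sigma\sqrt n$. The logarithm in \eqref{maineq} is then at most $C\log(2+1/\delta)$. Since zero blocks are allowed, the theorem also covers $n_1\times n_2$ matrices with independent centered entries, with $n=n_1+n_2$.

The logarithmic factor is the right one at the intermediate scales as well. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

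\begin{mytheo}\label{sharp}
There are universal constants $C_0,C,c>0$ with the following property. Let $n\ge2$, $C_0\log n\le M_0\le\sqrt n/C_0$ and $0<t\le M_0$. Then some $X$ with $\max_{i,j}\|X_{ij}\|_{\psi_1}\le1$ and $\E\|X\|\asymp M_0$ satisfies
$$\PP\{\|X\|\ge\E\|X\|+t\}\ge c\exp\Big(-C\min\Big(\frac{t^2}{\log^2(2+n/M_0^2)},t\Big)\Big).$$
Moreover, some such $X$ satisfies $\Var\|X\|\ge c\log^2(2+n/M_0^2)$.
\end{mytheo}

A logarithm of this kind was found earlier for the Euclidean norm of a vector. Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} showed that it fluctuates at scale at most $K\sqrt{\log K}$ when the coordinates are independent with unit variance and sub-Gaussian norm at most $K$. That problem concerns a sum of independent squares, and it corresponds to a matrix with one row.

Both theorems are proved in Section 4. Here is the idea behind Theorem \ref{main}. The factor $\log n$ in \eqref{HT} arises because a rare large entry has many possible positions. We show that few of these positions matter. If $b$ lies above the spectrum of $X$, then adding $x>0$ to $X_{ii}$ raises the top eigenvalue to at least $b$ exactly when $x((b-X)^{-1})_{ii}\ge1$. An off-diagonal position is similarly governed by a product of two diagonal resolvent entries. We therefore bound the $\ell_2$-norm of the diagonal of the resolvent, by a power of $1+\sigma^2n/b^2$. This is a random counterpart of the $L^2$-bound of Ajanki, Erd\H{o}s and Kr\"uger \cite[Theorem 2.1]{AEK} for the quadratic vector equation, and we borrow their Perron--Frobenius argument. We apply it directly to the random resolvent, so we need no stability theory for that equation. We then separate small entries from large ones, as in \cite{Ada,HT}, but at a level that depends only on $\sigma^2n/b^2$.

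Section 2 contains the auxiliary lemmas, and Section 3 proves the resolvent bound. After the main proofs in Section 4, we turn in Section 5 to other tail behaviors and to the role of the assumptions.

\section{Basic Lemmas}

We write $|\cdot|$ for the Euclidean norm, $\ee_1,\dots,\ee_n$ for the standard basis, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For a real symmetric matrix $A$, let $\lambda(A)$ be its largest eigenvalue and $A=A_+-A_-$ its decomposition into positive and negative parts. The positive semidefinite order is denoted by $\preceq$. For $\im z>0$, put
$$Q_A(z)=\sum_{i=1}^n\big|((A-z)^{-1})_{ii}\big|^2.$$
The letter $e$, used as an index, runs over the pairs $(i,j)$ with $i\le j$. We set $E_e=\ee_i\ee_j^T+\ee_j\ee_i^T$ if $i<j$ and $E_e=\ee_i\ee_i^T$ if $i=j$. The derivative in the direction $E_e$ is $\partial_e$. The positive constants $C,c$ may change from line to line, and are universal unless stated otherwise.

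The first lemma is Talagrand's inequality \cite[Theorem 6.6]{Tal}.

\begin{mylem}\label{tal}
Let $Y$ be a random vector with independent coordinates in $[-K,K]$, let $f$ be convex and $1$-Lipschitz, and let $m$ be a median of $f(Y)$. Then $\PP\{|f(Y)-m|\ge t\}\le4\exp(-t^2/(16K^2))$ for all $t>0$.
\end{mylem}

Let $H(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ be the relative entropy. The next lemma collects the duality and sub-additivity of entropy and the Efron--Stein inequality; see \cite[Chapters 3 and 4]{BLM}.

\begin{mylem}\label{ent}
Let $\mu=\bigotimes_e\mu_e$ be a finite product of probability measures, and let $\nu$ be a probability measure with a bounded positive density with respect to $\mu$.
\begin{enumerate}
\item For $U\ge0$, we have $\int U\,d\nu\le H(\nu|\mu)+\log\int e^U\,d\mu$.
\item We have $H(\nu|\mu)\le\sum_e\int H(\nu_e|\mu_e)\,d\nu$, where $\nu_e$ is the conditional law under $\nu$ of coordinate $e$ given the others.
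\item For bounded $F$, we have $\Var_\mu F\le\sum_e\int\Var_{\mu_e}F\,d\mu$.
\end{enumerate}
\end{mylem}

We also recall some standard facts about resolvents.

\begin{mylem}\label{res}
Let $A$ be real symmetric, $z=b+\ii\eta$ with $\eta>0$, and $G=(A-z)^{-1}$. Let $G^{(i)}$ be the resolvent of $A$ with row and column $i$ removed, extended by zeros to an $n\times n$ matrix.
\begin{enumerate}
\item We have $|G_{ii}|\le1/\eta$, $\sum_j|G_{ij}|^2=\im G_{ii}/\eta>0$, and
$$-1/G_{ii}=z-A_{ii}+\sum_{j,k}A_{ij}G^{(i)}_{jk}A_{ik}.$$
\item We have $\sum_j|G_{jj}-G^{(i)}_{jj}|\le1/\eta$ and $\sum_j\big||G_{jj}|^2-|G^{(i)}_{jj}|^2\big|\le2/\eta^2$.
\item The function $\eta\mapsto\eta^2Q_A(b+\ii\eta)$ is nondecreasing.
\end{enumerate}
\end{mylem}

\begin{proof}
Part (1) follows from the spectral theorem and the Schur complement formula. The latter also gives $G_{jj}-G_{jj}^{(i)}=G_{ij}^2/G_{ii}$ for all $j$, so (2) follows from (1). Finally, $|\partial_\eta G_{ii}|=|(G^2)_{ii}|\le|G_{ii}|/\eta$, so $\eta|G_{ii}|$ is nondecreasing.
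\end{proof}

The following is a simple case of the Rosenthal-type inequalities for quadratic forms.

\begin{mylem}\label{chaos}
Let $x_j$ be independent centered real random variables with $\E x_j^4\le1$, and put $s_j=\E x_j^2$. Let $(a_{jk})$ be a complex symmetric matrix with zero diagonal, and put $r_j=\sum_k|a_{jk}|^2$. Then
$$\E\Big|\sum_{j,k}a_{jk}x_jx_k\Big|^4\le C\Big(\sum_js_jr_j\Big)^2+C\sum_jr_j^2.$$
\end{mylem}

\begin{proof}
We may assume that the $a_{jk}$ are real. For vectors $v_k$ in a Euclidean space, expanding the fourth power gives
\begin{align}\label{four}
\E\Big|\sum_kx_kv_k\Big|^4\le3\Big(\sum_ks_k|v_k|^2\Big)^2+\sum_k|v_k|^4.
\end{align}
Let $x'$ be an independent copy of $x$, and put $c_j=\sum_ka_{jk}x_k'$. By decoupling \cite[Theorem 6.1.1]{Ver}, the moment in question is at most
$$4^4\,\E\Big(\sum_jc_jx_j\Big)^4\le C\,\E\Big(\sum_js_jc_j^2\Big)^2+C\sum_j\E c_j^4.$$
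Apply \eqref{four} to the first term with $v_k=(\sqrt{s_j}\,a_{jk})_j$, for which $|v_k|^2\le r_k$. For the second term, \eqref{four} gives $\E c_j^4\le4r_j^2$.
\end{proof}

Next we construct a smooth substitute for the indicator of $\{\lambda(A)\ge b\}$. Property (3) is the essential one. It controls the effect of a large change in one entry, summed over all positions, by the diagonal of the resolvent.

\begin{mylem}\label{cutoff}
Let $b\in\R$, $\eta\ge1$ and $4\le q\le6$. On the real symmetric matrices there are a $C^1$ function $F$ with values in $[0,1]$ and Borel functions $\Gamma_e\ge0$ such that, for all $A$ and all $x\in\R$:
\begin{enumerate}
\item $F(A)=0$ if $\lambda(A)\le b-\eta$, and $F(A)=1$ if $\lambda(A)\ge b$;
\item $\sum_e(\partial_eF(A))^2\le C/\eta^2$ and $|\partial_eF(A+xE_e)-\partial_eF(A)|\le C|x|/\eta^2$;
\item $|F(A+xE_e)-F(A)|^2\le(1+|x|)^q\,\Gamma_e(A)$, and
$$\sum_e\Gamma_e(A)\le C\eta^{4-q}\big(1+Q_A(b+\ii\eta)\big)^2.$$
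\end{enumerate}
\end{mylem}

\begin{proof}
Define
$$T(B)=\Tr B_+^4,\qquad f(B)=1-(1-T(B))_+^2,\qquad F(A)=f\Big(\frac{A-b+\eta}{\eta}\Big).$$
Property (1) is clear. We have $\nabla f(B)=8(1-T(B))_+B_+^3$, so $\|\nabla f\|_{\HS}\le8$. The map $B\mapsto B_+$ is the projection onto a convex cone, and hence is $1$-Lipschitz for $\|\cdot\|_{\HS}$. On the convex set $\{T\le1\}$ we have $\|B_+\|\le1$ and $\|B_+^3\|_{\HS}\le1$. There $T$ is $4$-Lipschitz and $B\mapsto B_+^3$ is $3$-Lipschitz. Since $\nabla f$ vanishes on $\{T\ge1\}$, it is $C$-Lipschitz everywhere. Scaling gives (2).

To prove (3), fix $B$ and $e=(i,j)$. We first bound the decrease of $f$. Let $R=B_+^3/T(B)^{3/4}$, with $R=0$ if $T(B)=0$. Then $\|R\|_{\HS}\le1$. By H\"older's inequality, $\Tr RB'\le\Tr RB'_+\le T(B')^{1/4}$ for every symmetric $B'$, with equality at $B'=B$. As $f$ is a nondecreasing $8$-Lipschitz function of $T^{1/4}$,
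\begin{align}\label{down}
f(B)-f(B+xE_e)\le16|R_{ij}||x|.
\end{align}

We now bound the increase. If $T(B)\ge1$, then $f$ cannot increase, and we set $w_k=\beta_{kl}=0$ for all $k,l$. Otherwise, let $P=(I+B_-)^{-1}$ and
$$p_k=P\ee_k,\qquad w_k=P_{kk}\le1,\qquad a_k=(B_+^2)_{kk},\qquad\beta_{kl}=a_kw_l+a_lw_k.$$
Then $|p_k|^2\le w_k$, $B_+p_k=B_+\ee_k$ and $\sum_ka_k^2\le T(B)\le1$. Write $xE_e=h(\ee_i\ee_j^T+\ee_j\ee_i^T)$ with $h=x$ or $h=x/2$, and put $\tau=|h|\sqrt{w_iw_j}$.

Assume first that $\tau\le1/4$. For $v\in\R^n$, let $s=\langle B_-v,v\rangle^{1/2}$ and $\pi_k=\langle p_k,v\rangle$. Since $\ee_k-p_k=B_-P\ee_k$ and $B_-P^2\preceq P$, the Cauchy--Schwarz inequality gives $|v_k-\pi_k|\le s\sqrt{w_k}$. Hence
\begin{align*}
2hv_iv_j&\le2h\pi_i\pi_j+2|h|s\big(\sqrt{w_j}|\pi_i|+\sqrt{w_i}|\pi_j|\big)+2\tau s^2\\
&\le2h\pi_i\pi_j+4h^2(w_j\pi_i^2+w_i\pi_j^2)+s^2.
\end{align*}
This says that $B+xE_e\preceq B_++V$, where
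$$V=h(p_ip_j^T+p_jp_i^T)+4h^2(w_jp_ip_i^T+w_ip_jp_j^T).$$
By the monotonicity of eigenvalues, followed by expansion and the Cauchy--Schwarz inequality,
\begin{align*}
T(B+xE_e)&\le\Tr(B_++V)^4\\
&\le T(B)+4\Tr B_+^3V+8\|B_+V\|_{\HS}^2+3\|V\|_{\HS}^4.
\end{align*}
Since $|(B_+^3)_{ij}|\le|R_{ij}|$ and $(B_+^3)_{kk}\le a_k$, we have
\begin{gather*}
\Tr B_+^3V\le2|h||R_{ij}|+4h^2\beta_{ij},\qquad\|V\|_{\HS}\le2\tau+8\tau^2\le4\tau,\\
\|B_+V\|_{\HS}\le|h|(1+4\tau)\big(\sqrt{a_iw_j}+\sqrt{a_jw_i}\big).
\end{gather*}
As $f$ is a nondecreasing $2$-Lipschitz function of $T$, it follows that
$$f(B+xE_e)-f(B)\le C\big(|R_{ij}||x|+\beta_{ij}x^2+\min(\tau^4,1)\big).$$
This also holds for $\tau>1/4$, because $0\le f\le1$. Now $\min(\tau^8,1)\le\tau^q\le w_i^2w_j^2|x|^q$. Together with \eqref{down}, we obtain in all cases
\begin{align}\label{incr}
|f(B+xE_e)-f(B)|^2\le C\big(R_{ij}^2x^2+\beta_{ij}^2x^4+w_i^2w_j^2|x|^q\big).
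\end{align}

It remains to estimate $W=\sum_kw_k^2$. If $T(B)<1$, every eigenvalue $u$ of $B$ is less than $1$, and so
$$(\im-\re)\frac1{u-1-\ii}=\frac{2-u}{1+(1-u)^2}\ge\frac1{2-u}\ge\frac1{2(1+u_-)}.$$
Therefore $w_k\le2\sqrt2\,|((B-1-\ii)^{-1})_{kk}|$. For $B=(A-b+\eta)/\eta$, this gives $W\le8\eta^2Q_A(b+\ii\eta)$. By \eqref{incr} with $x/\eta$ in place of $x$, we may take
$$\Gamma_e(A)=C\big(\eta^{-2}R_{ij}^2+\eta^{-4}\beta_{ij}^2+\eta^{-q}w_i^2w_j^2\big).$$
The sum over $e$ is at most $C(\eta^{-2}+\eta^{-4}W+\eta^{-q}W^2)$. Since $\eta^{-2}\le\eta^{4-q}$, property (3) follows.
\end{proof}

The last lemma is an entropy estimate for a single entry whose small values have been frozen.

\begin{mylem}\label{one}
Let $0<\alpha\le2$, $\E\exp(|\xi|^\alpha)\le2$, $K^\alpha\ge\log4$ and $|y|\le K$. Let $\mu$ be the law of $y\I_{\{|\xi|\le K\}}+\xi\I_{\{|\xi|>K\}}$. Let $\eta>0$ and $C_1\ge1$. Suppose that a $C^1$ function $\varphi:\R\to[0,1]$ and a Borel function $\gamma\ge0$ satisfy, for all $x$,
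$$|\varphi'(x)-\varphi'(y)|\le\frac{C_1}\eta\min\Big(\frac{|x-y|}\eta,1\Big),\qquad|\varphi(x)-\varphi(y)|^2\le(1+|x-y|)^6\gamma(y).$$
Let $\nu$ be the probability measure proportional to $e^{\theta\varphi}\mu$. If $|\theta|\le c\eta^\alpha$, then
$$H(\nu|\mu)\le C\theta^2\int\big(\eta^{2-\alpha}(\varphi')^2+e^{-K^\alpha/2}\gamma\big)\,d\nu,$$
where $C,c$ depend only on $\alpha$ and $C_1$.
\end{mylem}

\begin{proof}
Put $H=H(\nu|\mu)$, $J=\theta^2\eta^{2-\alpha}\varphi'(y)^2$, and
$$\Delta(x)=\theta(\varphi(x)-\varphi(y)),\qquad U(x)=\tfrac14|x-y|^\alpha,\qquad\rho(x)=\min(|x-y|/\eta,1).$$
For $|x|>K$ we have $U(x)\le|x|^\alpha$, so $\int e^U\,d\mu\le2$. Also $\rho^2\le4U/\eta^\alpha$. Using Taylor's formula when $|x-y|\le\eta$, and $0\le\varphi\le1$ otherwise, we get for small $c$
\begin{align}\label{Delta}
|\Delta|\le|\theta|\big(\eta|\varphi'(y)|\rho+C_1\rho^2\big)\le2\sqrt{JU}+U/16\le16J+U/8.
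\end{align}
Let $Z=\int e^\Delta\,d\mu$. Then $Z\ge\mu(\{y\})\ge1/2$ and $H=\int\Delta\,d\nu-\log Z$.

Suppose that $J\le1$. Since $Z\log Z\ge Z-1$,
\begin{align*}
H&\le2\int(\Delta e^\Delta-e^\Delta+1)\,d\mu\le\int\Delta^2e^{|\Delta|}\,d\mu\\
&\le e^{16}\theta^2\gamma(y)\,\E\big[(1+2|\xi|)^6e^{|\xi|^\alpha/8}\I_{\{|\xi|>K\}}\big]\le C\theta^2e^{-K^\alpha/2}\gamma(y).
\end{align*}
Moreover, $Z\le2e^{16}$, so $\nu(\{y\})\ge e^{-16}/4$ and $\gamma(y)\le C\int\gamma\,d\nu$. This settles the first case.

Suppose that $J>1$. Lemma \ref{ent}(1) gives $\int U\,d\nu\le H+\log2$, and \eqref{Delta} gives $H\le16J+\frac18\int U\,d\nu+\log2$. Hence $H\le20J$ and $\int U\,d\nu\le21J$. Integrating $\varphi'(y)^2\le2\varphi'(x)^2+2C_1^2\rho(x)^2/\eta^2$ with respect to $\nu$, we find
$$J\le2\theta^2\eta^{2-\alpha}\int(\varphi')^2\,d\nu+168\,C_1^2\theta^2\eta^{-2\alpha}J.$$
For small $c$ the last term is at most $J/2$. Thus $H\le80\,\theta^2\eta^{2-\alpha}\int(\varphi')^2\,d\nu$.
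\end{proof}

\section{The Diagonal of the Resolvent}

This section uses only four moments of the entries. It is the only part of the proof of Theorem \ref{main} in which centering is needed.

\begin{mytheo}\label{diag}
Suppose that $\E X_{ij}^4\le1$ for all $i,j$. Let $b\ne0$, $\eta>0$ and $\kappa=1+n/b^2$. Then
$$\PP\{\eta^2Q_X(b+\ii\eta)>u\}\le15e^{-u/8}\qquad\text{for all }u\ge C\kappa(\kappa+\eta^2),$$
where $C$ is a universal constant.
\end{mytheo}

\begin{myrem}
Let $v_k$ be orthonormal eigenvectors of $X$ with eigenvalues in $[b-\eta,b+\eta]$. Since $\eta\im G_{ii}\ge\frac12\sum_kv_k(i)^2$, we have $\sum_k\|v_k\|_4^4\le4\eta^2Q_X(b+\ii\eta)$. So a unit window at distance of order $\sqrt n$ from the origin typically contains only a bounded number of eigenvectors with a coordinate of order one, whatever the pattern of variances.
\end{myrem}

\begin{proof}[Proof of Theorem \ref{diag}]
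Let $\varepsilon\in(0,1/5)$ be a small universal constant, chosen below. In the first three steps we assume that
\begin{align}\label{large}
\eta^2\ge4500\kappa/\varepsilon.
\end{align}
We use the notation of Lemma \ref{res} with $A=X$. Let $S=(s_{ij})$, where $s_{ij}=\E X_{ij}^2\le1$, and put
$$g_i=|G_{ii}|,\qquad h_i=\im G_{ii},\qquad Q=\sum_jg_j^2,\qquad Q^{(i)}=\sum_j|G_{jj}^{(i)}|^2.$$
Let $\E_i$ and $\PP_i$ denote integration over the $i$th row and column only. Define $\zeta_i$, $\xi_i$ and $y_i$ by
$$-1/G_{ii}=\zeta_i+\xi_i,\qquad\zeta_i=z+\sum_js_{ij}G_{jj}^{(i)},\qquad y_i=\im\zeta_i\ge\eta.$$
Call $i$ \emph{good} if $|\xi_i|\le y_i/4$, and \emph{bad} otherwise.

\smallskip
\emph{Step 1: one row.} We show that on the event $\{Q^{(i)}\le\varepsilon\eta^2\}$,
\begin{align}\label{row}
\E_i\big[g_i^k\I_{\{i\text{ bad}\}}\big]\le C\varepsilon\,\E_ig_i^k,\qquad k=1,2.
\end{align}
By Lemma \ref{res}(1), $\xi_i=\xi_i'+\xi_i''$, where
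$$\xi_i'=-X_{ii}+\sum_{j\ne i}(X_{ij}^2-s_{ij})G^{(i)}_{jj},\qquad\xi_i''=\sum_{j\ne l}X_{ij}G^{(i)}_{jl}X_{il}.$$
Independence gives $\E_i|\xi_i'|^2\le1+Q^{(i)}\le2\varepsilon\eta^2$. Lemma \ref{chaos} applies to $\xi_i''$ with $r_j\le\im G_{jj}^{(i)}/\eta$, and yields
$$\E_i|\xi_i''|^4\le C(y_i^2+Q^{(i)})/\eta^2\le Cy_i^2/\eta^2.$$
By Markov's inequality and $\eta^{-2}\le\varepsilon\eta^2$, for $s\ge y_i/4$ we have
$$\PP_i\{|\xi_i|>s\}\le\frac{8\varepsilon\eta^2}{s^2}+\frac{Cy_i^2}{\eta^2s^4}\le\frac{C\varepsilon\eta^2}{s^2}.$$
In particular, $\PP_i\{i\text{ bad}\}\le C\varepsilon\le1/2$. We have $g_i\le2/|\zeta_i|$ when $|\xi_i|\le|\zeta_i|/2$, and $g_i\le1/\eta$ always. Since $\eta\le|\zeta_i|$,
$$\E_i\big[g_i^k\I_{\{i\text{ bad}\}}\big]\le C\varepsilon|\zeta_i|^{-k}+C\varepsilon\eta^{2-k}|\zeta_i|^{-2}\le C\varepsilon|\zeta_i|^{-k}.$$
On the other hand, $g_i\ge4/(5|\zeta_i|)$ when $i$ is good. This proves \eqref{row}.

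\smallskip
\emph{Step 2: a deterministic inequality.} Let $i$ be good. By Lemma \ref{res}(2),
$$h_i/g_i^2=y_i+\im\xi_i\ge\tfrac34y_i\ge\tfrac34\big(\eta+(Sh)_i-1/\eta\big)\ge\tfrac34(Sh)_i.$$
Following \cite{AEK}, consider the symmetric nonnegative matrix $\Phi=(g_is_{ij}g_j)$, restricted here to the good indices. The positive vector $v=(h_i/g_i)$ satisfies $\Phi v\le\frac43v$ coordinatewise. Hence $\|\Phi\|\le4/3$ by Schur's test.

For good $i$, Lemma \ref{res}(2) also gives
$$|z|\le\frac1{g_i}+|\xi_i|+\sum_js_{ij}|G^{(i)}_{jj}|\le\frac1{g_i}+\frac\eta4+\frac54\Big((Sg)_i+\frac1\eta\Big).$$
As $\eta^2\ge5$ and $\eta\le|z|$, we obtain $|z|\le2/g_i+\frac52(Sg)_i$. For all indices, define
$$d_i=|z|+(Sg)_i,\qquad\beta_i=\sum_{j\text{ bad}}s_{ij}g_j,\qquad\omega_j=\sum_i\frac{s_{ij}g_i^2}{d_i}.$$
If $i$ is good, then $d_i\le2/g_i+4(Sg)_i$. If in addition $\beta_i\le d_i/8$, it follows that
$$|z|g_i\le d_ig_i\le4+8(\Phi\mathbf1)_i,$$
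where $\mathbf1$ is the vector of ones. So the sum of $g_i^2$ over these indices is at most $(4+32/3)^2n/|z|^2\le225\kappa$. The indices with $\beta_i>d_i/8$ contribute at most $8\sum_ig_i^2\beta_i/d_i$. Therefore
\begin{align}\label{det}
Q\le225\kappa+\sum_{j\text{ bad}}(g_j^2+8g_j\omega_j).
\end{align}

We need two properties of the weights $\omega_j$. First,
\begin{align}\label{sumw}
\sum_jg_j\omega_j=\sum_ig_i^2\,\frac{(Sg)_i}{d_i}\le Q.
\end{align}
Second, change the $j$th row and column of $X$ arbitrarily, and mark the new quantities with a tilde. By Lemma \ref{res}(2), $\tilde d_i\le d_i+2/\eta\le2d_i$ and $\sum_i|g_i^2-\tilde g_i^2|\le4/\eta^2\le1$. Hence
\begin{align}\label{stab}
\omega_j\le2\tilde\omega_j+1/|z|.
\end{align}

\smallskip
\emph{Step 3: iteration.} Put $N=\eta^2Q$, $U=900\kappa\eta^2$ and
$$I_k=[U-4k,\,4U+4k],\qquad0\le k\le k_0:=\lfloor U/8\rfloor.$$
These intervals lie in $[U/2,5U]$, and $5U\le\varepsilon\eta^4$ by \eqref{large}. Fix $k<k_0$. Let $\Omega_j$ be the event that $\eta^2Q^{(j)}$ is within distance $2$ of $I_k$. It does not depend on the $j$th row, and it implies $Q^{(j)}\le\varepsilon\eta^2$. By Lemma \ref{res}(2),
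$$\{N\in I_k\}\subset\Omega_j\subset\{N\in I_{k+1}\}.$$
By \eqref{stab}, the supremum of $\omega_j$ over all values of the $j$th row is at most twice its infimum plus $1/|z|$. Thus \eqref{row} gives, on $\Omega_j$,
$$\E_j\big[(g_j^2+8g_j\omega_j)\I_{\{j\text{ bad}\}}\big]\le C\varepsilon\,\E_j\big[g_j^2+g_j\omega_j+g_j/|z|\big].$$
Integrate over $\Omega_j$ and sum over $j$. Using \eqref{det}, \eqref{sumw} and $\sum_jg_j/|z|\le\sqrt{\kappa Q}$, we get
$$\E\big[(Q-225\kappa)\I_{\{N\in I_k\}}\big]\le C\varepsilon\,\E\big[(2Q+\sqrt{\kappa Q})\I_{\{N\in I_{k+1}\}}\big].$$
On both events $Q\ge450\kappa$. We can therefore fix $\varepsilon$ so small that
$$\E\big[N\I_{\{N\in I_k\}}\big]\le e^{-1}\,\E\big[N\I_{\{N\in I_{k+1}\}}\big].$$
After $k_0$ iterations, we conclude that
\begin{align}\label{shell}
\PP\{900\kappa\le Q\le3600\kappa\}=\PP\{N\in I_0\}\le5e^{-k_0}\le14e^{-U/8}.
\end{align}

\smallskip
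\emph{Step 4: change of scale.} Write $Q(\eta)=Q_X(b+\ii\eta)$. By Lemma \ref{res}, $Q(\eta)\le4Q(2\eta)$, and $Q(\eta)\to0$ as $\eta\to\infty$. If $Q(\eta)>900\kappa$, there is a largest $l\ge0$ with $Q(2^l\eta)>900\kappa$, and then $Q(2^l\eta)\le3600\kappa$. Applying \eqref{shell} at each scale $2^l\eta$, we obtain under \eqref{large}
\begin{align}\label{tailQ}
\PP\{\eta^2Q(\eta)>U\}\le14\sum_{l\ge0}e^{-4^lU/8}\le15e^{-U/8}.
\end{align}

Finally, let $\eta>0$ be arbitrary and $u\ge C\kappa(\kappa+\eta^2)$, with $C=900\cdot4500/\varepsilon$. Define $\eta_1>0$ by $u=900\kappa\eta_1^2$. Then $\eta_1\ge\eta$, and $\eta_1$ satisfies \eqref{large}. Since $\eta^2Q(\eta)\le\eta_1^2Q(\eta_1)$, the theorem follows from \eqref{tailQ} at $\eta_1$.
\end{proof}

\section{Concentration of the Spectral Norm}

The argument is the same for all tails of type $\exp(-t^\alpha)$, so we fix $0<\alpha\le2$. Theorems \ref{main} and \ref{sharp} correspond to $\alpha=1$. In this section, constants may depend on $\alpha$. For $t,b>0$, put
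$$L(b)=\log(2+n/b^2),\qquad\Psi(t,b)=\min\big(t^2L(b)^{-2/\alpha},\,t^\alpha\big).$$

\begin{myprop}\label{two}
Suppose that $\E\exp(|X_{ij}|^\alpha)\le2$ for all $i,j$. Then for all $t,b>0$,
$$\PP\{\lambda(X)\le b-t\}\,\PP\{\lambda(X)\ge b\}\le Ce^{-c\Psi(t,b)}.$$
\end{myprop}

\begin{proof}
We may assume that $\eta:=t/2\ge1$. Put $\kappa=1+n/b^2$, and define $K$ by $K^\alpha=8L(b)$. Then $K^\alpha\ge\log4$ and $e^{-K^\alpha/2}\le\kappa^{-4}$.

Take independent variables $\xi_e$ and $Y_e$, where $\xi_e$ has the law of $X_e$, and $Y_e$ has that law conditioned on $|X_e|\le K$. The symmetric matrix $X(Y,\xi)$ with entries
$$X(Y,\xi)_e=Y_e\I_{\{|\xi_e|\le K\}}+\xi_e\I_{\{|\xi_e|>K\}}$$
has the same law as $X$. Denote its largest eigenvalue by $\lambda(Y,\xi)$, and let $(Y',\xi')$ be an independent copy of $(Y,\xi)$. The product to be estimated equals $\PP\{\lambda(Y',\xi')\le b-t,\ \lambda(Y,\xi)\ge b\}$, which is at most
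\begin{align}\label{split}
\PP\{\lambda(Y,\xi')-\lambda(Y',\xi')\ge\eta\}+\PP\{\lambda(Y,\xi')\le b-\eta,\ \lambda(Y,\xi)\ge b\}.
\end{align}
For fixed $\xi'$, the function $\lambda(\cdot,\xi')$ is convex and $\sqrt2$-Lipschitz. By Lemma \ref{tal}, the first term is at most $8\exp(-\eta^2/(128K^2))$. It remains to bound the second term by $2\exp(-c\eta^\alpha)$.

Let $Q=Q_{X(Y,\xi)}(b+\ii\eta)$. The fourth moments of the entries are bounded by a constant. After rescaling, Theorem \ref{diag} therefore gives
$$\PP\{Q>u\}\le15e^{-\eta^2u/8}\qquad\text{for }u\ge C\kappa^2.$$
With $r=\eta^2$, integration yields $(\E(1+Q)^{2r})^{1/r}\le C\kappa^4$. By Markov's inequality, outside a set of $Y$ of probability at most $e^{-r}$,
\begin{align}\label{goodY}
\E\big[(1+Q)^{2r}\,\big|\,Y\big]\le e^r\,\E(1+Q)^{2r}.
\end{align}

Fix such a $Y$. The conditional law $\mu$ of $X(Y,\xi)$ is a product of measures of the form considered in Lemma \ref{one}. Take $F$ and $\Gamma_e$ from Lemma \ref{cutoff} with $q=6$. For $|\theta|\le c\eta^\alpha\le r$, let $\psi(\theta)=\log\int e^{\theta F}d\mu$ and $d\nu=e^{\theta F-\psi(\theta)}d\mu$. As $0\le F\le1$, this density is at most $e^r$. By Jensen's inequality and \eqref{goodY},
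$$\int(1+Q)^2\,d\nu\le\Big(e^r\int(1+Q)^{2r}\,d\mu\Big)^{1/r}\le C\kappa^4.$$
Apply Lemma \ref{one} in each coordinate $e$, with $\varphi$ and $\gamma$ equal to $F$ and $\Gamma_e$ viewed as functions of that coordinate. Its hypotheses hold by Lemma \ref{cutoff}. Lemma \ref{ent}(2) then gives
\begin{align*}
\theta\psi'(\theta)-\psi(\theta)=H(\nu|\mu)&\le C\theta^2\int\sum_e\big(\eta^{2-\alpha}(\partial_eF)^2+\kappa^{-4}\Gamma_e\big)\,d\nu\\
&\le C\theta^2\Big(\eta^{-\alpha}+\eta^{-2}\kappa^{-4}\int(1+Q)^2\,d\nu\Big)\le C\theta^2\eta^{-\alpha}.
\end{align*}

We finish with Herbst's argument. The function $\psi(\theta)/\theta$ extends smoothly to $0$, and its derivative is at most $C\eta^{-\alpha}$. Integrating over $[-\theta,\theta]$ gives $\psi(\theta)+\psi(-\theta)\le2C\theta^2\eta^{-\alpha}$ for $0<\theta\le c\eta^\alpha$. If $\theta$ is a sufficiently small multiple of $\eta^\alpha$, then
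$$\mu\{F=0\}\,\mu\{F=1\}\le e^{\psi(-\theta)}e^{\psi(\theta)-\theta}\le e^{-c\eta^\alpha}.$$
By Lemma \ref{cutoff}(1) and the independence of $\xi$ and $\xi'$, the second term in \eqref{split} is at most $e^{-c\eta^\alpha}+e^{-\eta^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By scaling, assume that $\sigma=1$. We prove that, under the hypothesis of Proposition \ref{two},
\begin{align}\label{goal}
\PP\{|\|X\|-M|\ge t\}\le Ce^{-c\Psi(t,M+t)},\qquad t>0.
\end{align}
The function $\Psi$ is continuous and nondecreasing in each variable. For $s\ge1$ we have $L(b)\le(1+3\log s)L(sb)$, and so
\begin{align}\label{scale}
s^\alpha\Psi(t,b)\le\Psi(st,b)\le\Psi(st,sb)\le C(s)\Psi(t,b).
\end{align}

Since $\|X\|=\max(\lambda(X),\lambda(-X))$,
\begin{align}\label{pm}
\PP\{\|X\|\le b-t\}\,\PP\{\|X\|\ge b\}\le\sum_\pm\PP\{\lambda(\pm X)\le b-t\}\,\PP\{\lambda(\pm X)\ge b\}.
\end{align}
Let $m$ be a median of $\|X\|$. For the upper tail, take $b=m+t$. The lower tail is empty unless $t\le m$, in which case we take $b=m\ge(m+t)/2$. Proposition \ref{two} and \eqref{scale} give
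\begin{align}\label{median}
\PP\{|\|X\|-m|\ge t\}\le Ce^{-c\Psi(t,m+t)}.
\end{align}

To pass to the mean, choose $t_0$ with $\Psi(t_0,m+t_0)=1$. At $t=st_0$ with $s\ge1$, the right side of \eqref{median} is at most $Ce^{-cs^\alpha}$. Hence $|M-m|\le C_2t_0$ for a constant $C_2\ge1$.

If $t\ge2C_2t_0$, then $|\|X\|-M|\ge t$ implies $|\|X\|-m|\ge t/2$, and $M+t\le3(m+t/2)$. So \eqref{goal} follows from \eqref{median} and \eqref{scale}. If $t<2C_2t_0$, then
$$\Psi(t,M+t)\le\Psi\big(3C_2t_0,3C_2(m+t_0)\big)\le C,$$
and \eqref{goal} holds after the constant is enlarged.

For $\alpha=1$, this is \eqref{maineq}. Integrating it and using $L(M+t)\le L(M)$ gives \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We again allow any $0<\alpha\le2$, and assume that
$$C_0\log^{1/\alpha}n\le M_0\le\sqrt n/C_0,\qquad0<t\le M_0,$$
with $C_0$ large. We give one example for each term in the minimum. Both matrices vanish outside the first row and column. Put $d=n-1$, and let $\varepsilon_2,\dots,\varepsilon_n$ be independent random signs.

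The first example is a sparse vector, as in \cite[Section 3]{HT}. Let
$$K=\log^{1/\alpha}(d/M_0^2),\qquad k=M_0^2/K^2,\qquad p=k/d.$$
Then $K\asymp L(M_0)^{1/\alpha}$ and $1\le K\le M_0/C_0$. Consequently, $k\ge C_0^2$ and $p\le e^{-K^\alpha}\le2/C_0^2$. Set $X_{11}=0$ and $X_{1j}=K\varepsilon_j\delta_j$ for $j\ge2$, where the $\delta_j$ are further independent Bernoulli variables with mean $p$. Then $\E\exp(|X_{1j}|^\alpha)\le2$ and $\|X\|=K\sqrt B$, where $B=\sum_j\delta_j$. The inequalities of Jensen and Chebyshev give $M_0/4\le\E\|X\|\le M_0$.

When $k$ is larger and $p$ is smaller than suitable universal constants, the binomial distribution satisfies $\PP\{B\ge k+r\}\ge ce^{-Cr^2/k}$ for $0\le r\le3k$; see \cite[Lemma 3.2]{HT}. Since $(M_0+t)^2\le M_0^2+3M_0t$, the choice $r=3M_0t/K^2$ yields
$$\PP\{\|X\|\ge\E\|X\|+t\}\ge ce^{-Ct^2/K^2}.$$
Taking $t=K$ shows that $\Var\|X\|\ge cK^2$.

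For the second example, set $X_{1j}=\varepsilon_jM_0/\sqrt d$ for $j\ge2$. Let $X_{11}=\xi$ be an independent symmetric variable with $\PP\{|\xi|>s\}=e^{-2s^\alpha}$. Again $\E\exp(|X_{ij}|^\alpha)\le2$ for all $i,j$. The norm equals $|\xi|/2+(M_0^2+\xi^2/4)^{1/2}$, which lies between $M_0+|\xi|/2$ and $M_0+|\xi|$. Thus $\E\|X\|\asymp M_0$, and
$$\PP\{\|X\|\ge\E\|X\|+t\}\ge\PP\{|\xi|\ge2t+2\E|\xi|\}\ge ce^{-Ct^\alpha}.$$
One of the two examples therefore gives the lower bound $ce^{-C\Psi(t,M_0)}$.
\end{proof}

\section{Extensions and discussion}

\subsection{Other Exponential Tails}

For $0<\alpha\le2$, let $\|\xi\|_{\psi_\alpha}$ be the infimum of all $K>0$ with $\E\exp(|\xi|^\alpha/K^\alpha)\le2$. Inequality \eqref{goal} and the two examples above prove the following.

\begin{mytheo}\label{alpha}
Let $0<\alpha\le2$, suppose that $\|X_{ij}\|_{\psi_\alpha}\le\sigma$ for all $i,j$, and let $M=\E\|X\|$. Then for every $t>0$,
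$$\PP\{|\|X\|-M|\ge t\}\le C\exp\bigg(-c\min\bigg(\frac{t^2}{\sigma^2\log^{2/\alpha}\big(2+\frac{\sigma^2n}{(M+t)^2}\big)},\frac{t^\alpha}{\sigma^\alpha}\bigg)\bigg).$$
If $n\ge2$, $C_0\sigma\log^{1/\alpha}n\le M_0\le\sigma\sqrt n/C_0$ and $0<t\le M_0$, then the reverse inequality holds, with other constants, for some such $X$ with $M\asymp M_0$. All constants depend only on $\alpha$.
\end{mytheo}

For $\alpha=2$, the optimal inequality for general convex Lipschitz functions has the factor $\log(2+\sigma^2N/t^2)$, where $N$ is the number of independent variables \cite[Theorem 1.3]{HT}. For the spectral norm, $N=n(n+1)/2$ is replaced by $n$, and $t$ by $M+t$.

\subsection{Finitely Many Moments}

A norm of order $\sigma\sqrt n$ has fluctuations of order at most $\sigma$ even when the largest entry is polynomially large in $n$.

\begin{mytheo}\label{moments}
Let $4<q\le6$, suppose that $\E|X_{ij}|^q\le\sigma^q$ for all $i,j$, and let $m$ be a median of $\|X\|$. Then for every $t>0$,
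$$\PP\{|\|X\|-m|\ge t\}\le C\Big(1+\frac{\sigma^2n}{(m+t)^2}\Big)^2\Big(\frac\sigma t\Big)^{q-4},$$
where $C$ is a universal constant.
\end{mytheo}

\begin{proof}
Assume that $\sigma=1$. Let $b>0$ and $\kappa=1+n/b^2$. By \eqref{pm} and the choices of $b$ made after it, it suffices to show that
\begin{align}\label{poly}
\PP\{\lambda(X)\le b-t\}\,\PP\{\lambda(X)\ge b\}\le C\kappa^2t^{4-q}.
\end{align}
We may assume that $t^{q-4}\ge\kappa^2$, so that $t\ge1$ and $t^2\ge\kappa$. Theorem \ref{diag} then gives $\E(1+Q_X(b+\ii t))^2\le C\kappa^2$.

Take $F$ and $\Gamma_e$ from Lemma \ref{cutoff} with $\eta=t$. The left side of \eqref{poly} is at most $\Var F(X)$. Fix all entries but $X_e$, and let $\varphi$ and $\gamma$ be $F$ and $\Gamma_e$ as functions of that entry. For every $|y|\le2$,
$$\Var\varphi(X_e)\le\E(\varphi(X_e)-\varphi(y))^2\le\gamma(y)\,\E(3+|X_e|)^q\le4^q\gamma(y).$$
Since $\PP\{|X_e|\le2\}\ge1/2$, it follows that $\Var\varphi(X_e)\le C\E\gamma(X_e)$. By Lemmas \ref{ent}(3) and \ref{cutoff}(3),
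$$\Var F(X)\le C\,\E\sum_e\Gamma_e(X)\le C\kappa^2t^{4-q}.$$
This proves \eqref{poly}.
\end{proof}

\begin{myrem}
The exponent $q-4$ is optimal, and bounded fourth moments are not enough. For $4\le q\le6$, let $X_{ij}=\varepsilon_{ij}(1+4\sqrt n\,\delta_{ij})$, with independent signs $\varepsilon_{ij}$ and Bernoulli variables $\delta_{ij}$ of mean $n^{-q/2}/4$. Then $\E|X_{ij}|^q\le5^q$. The event that some $\delta_{ij}$ equals $1$ has probability of order $n^{2-q/2}$ and at most $1/4$, and it forces $\|X\|\ge4\sqrt n$. Off this event $X$ is a sign matrix, whose norm is $(2+o(1))\sqrt n$ in probability \cite{BY}. For large $n$ we thus have $\sqrt n\le m\le3\sqrt n$, and $\PP\{\|X\|\ge m+t\}\ge ct^{4-q}$ at $t=\sqrt n$.
\end{myrem}

\subsection{Discussion}

Theorem \ref{main} fails without centering, even if the means are bounded. Let $n\ge4$ be a power of $2$, let $A$ be a symmetric Hadamard matrix, and put
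$$X=A+(\log n)\operatorname{diag}(\delta_1,\dots,\delta_n),$$
where the $\delta_i$ are independent Bernoulli variables with mean $1/n$. All entries have $\psi_1$-norm at most $3$. With probability $(1-1/n)^n$, all $\delta_i$ vanish and $\|X\|=\sqrt n$. Otherwise some $\delta_i$ equals $1$, and the test vector $(I+A/\sqrt n)\ee_i$ gives $\|X\|\ge\sqrt n+\frac14\log n$. Here every diagonal position can move the norm. Theorem \ref{diag} shows that this is exceedingly unlikely when a norm of order $\sqrt n$ is produced by independent centered entries.

Our bounds are optimal in the worst case, given $n$, $\sigma$ and the order of $M$ in the range of Theorem \ref{sharp}. We make no claim of optimality when $M$ is much smaller than $\sigma\log n$ or when $t$ is much larger than $M$. Particular matrices can also fluctuate much less; for Wigner matrices the scale is $n^{-1/6}$. It would be interesting to determine the order of $\Var\|X\|$ from the individual distributions of the entries.

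\begin{thebibliography}{99}

\bibitem{Ada} R. Adamczak, A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, \emph{Electron. J. Probab.} 13 (2008), 1000--1034.

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Quadratic vector equations on complex upper half-plane, \emph{Mem. Amer. Math. Soc.} 261 (2019); arXiv:1506.05095.

\bibitem{AEK2} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Universality for general Wigner-type matrices, \emph{Probab. Theory Related Fields} 169 (2017), 667--727.

\bibitem{AKV} N. Alon, M. Krivelevich and V. Vu, On the concentration of eigenvalues of random symmetric matrices, \emph{Israel J. Math.} 131 (2002), 259--267.

\bibitem{BY} Z. D. Bai and Y. Q. Yin, Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix, \emph{Ann. Probab.} 16 (1988), 1729--1741.

\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016), 2479--2506.

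\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BrvH} T. Brailovskaya and R. van Handel, Extremal random matrices with independent entries and matrix superconcentration inequalities, arXiv:2401.06284.

\bibitem{DSW} G. Dai, Z. Su and H. Wang, Tail bounds on the spectral norm of sub-exponential random matrices, arXiv preprint, December 2022.

\bibitem{HT} H. Huang and K. Tikhomirov, On dimension-dependent concentration for convex Lipschitz functions in product spaces, \emph{Electron. J. Probab.} 28 (2023); arXiv:2106.06121.

\bibitem{JLPY} H. Jeong, X. Li, Y. Plan and \"O. Y{\i}lmaz, Sub-Gaussian matrices on sets: optimal tail dependence and applications, \emph{Comm. Pure Appl. Math.} 75 (2022), 1713--1754.

\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef, The dimension-free structure of nonhomogeneous random matrices, \emph{Invent. Math.} 214 (2018), 1031--1080.

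\bibitem{Meckes} M. W. Meckes, Concentration of norms and eigenvalues of random matrices, \emph{J. Funct. Anal.} 211 (2004), 508--524.

\bibitem{Meller} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522.

\bibitem{Tal} M. Talagrand, A new look at independence, \emph{Ann. Probab.} 24 (1996), 1--34.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
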